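\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nul}{null}

\begin{document}
\title{Weighted Block-sparse Recovery from Partially Mixed Measurements: A Hall--Rado Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a block-sparse signal whose blocks are partitioned into subsets of known block-sparsity. Daei, Haddadi and Amini showed that optimally weighted $\ell_{1,2}$ minimization needs about as many measurements when every measurement mixes all the subsets as when each subset is measured alone. We ask what happens between these extremes, for instance when each sensor sees only some of the subsets, with arbitrary gains. The answer is a condition of Hall--Rado type. Up to lower-order terms, recovery is possible exactly when the columns of every collection of subsets have rank at least the sum of the separate costs of those subsets. For every random matrix that is invariant under rotations within the subsets, we give an exact formula for the probability that some weights succeed. For Gaussian matrices with an arbitrary column covariance in each subset, we construct weights that reach the transition, with non-asymptotic recovery conditions that involve no condition number. They are the known optimal weights multiplied by factors obtained from a matrix scaling problem. When the total number of measurements is the only bottleneck, no other weights reach the transition.
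\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a structured vector $x\in\R^n$ has to be found from measurements
\begin{equation}
y=Ax+e\in\R^m,\qquad \|e\|\le\eta,
\end{equation}
where typically $m<n$. Suppose that $x$ consists of blocks of length $k$, many of which vanish. As prior information, we are given a partition of the blocks into subsets $\mc P_1,\dots,\mc P_L$ and the number of non-zero blocks in each. Split $x=(x_1,\dots,x_L)$ and $A=[A_1,\dots,A_L]$ accordingly. The prior information enters through the weights of
\begin{equation}
\mathsf P^\eta_\omega:\quad \min_z\ \sum_{i=1}^L\omega_i\|z_i\|_{1,2}\quad\text{s.t.}\quad\|y-Az\|\le\eta ,
\end{equation}
where $\|\cdot\|_{1,2}$ is the sum of the Euclidean norms of the blocks.

Let $\Delta_i$ be the usual estimate of the number of Gaussian measurements needed to recover $x_i$ alone. Daei, Haddadi and Amini \cite{dha} found the optimal weights for a matrix with a uniformly distributed null space. They observed that, with these weights, about $\sum_i\Delta_i$ measurements are needed \cite[Theorem 3]{dha}. Thus complete mixing and complete separation of the subsets have the same cost. In this paper we determine which other ways of mixing the subsets permit recovery, and which weights they call for.

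\subsection{Contributions}
We show that the phase transition is the boundary of the region
\begin{equation}\label{eq.hall}
\rank\,[A_i]_{i\in\mc T}\ \ge\ \sum_{i\in\mc T}\Delta_i\qquad\text{for all }\mc T\subseteq\{1,\dots,L\}.
\end{equation}
First, we assume only that the law of $A$ is invariant under rotations within each subset. We compute exactly the probability that some weights recover $x$, even if they are chosen with knowledge of $A$ and $x$ (Theorem \ref{thm.exact}). This gives both sides of \eqref{eq.hall}.

Second, we let the columns of $A_i$ be independent Gaussian vectors with an arbitrary covariance $\Sigma_i$. The covariances may be singular and need not commute. We prove that the whole region is attained by weights that are computed in advance (Theorem \ref{thm.weights} and Corollary \ref{cor.sharp}). Up to a lower-order correction, they are
\begin{equation}\label{eq.intro}
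\omega_i=t_i^*\sqrt{\tr(\Sigma_i\Lambda^{-1})},
\end{equation}
where $t_i^*$ is the weight of \cite{dha} and the matrix $\Lambda$ comes from a convex problem in $L$ variables.

Third, we prove that the new factor is forced when only the inequality for the full set is tight (Theorem \ref{thm.unique}). It cannot be replaced by normalizing the columns, and omitting it can multiply the number of measurements by an arbitrarily large factor.

\subsection{Related Works and Key Differences}
For $k=1$, optimal weights under i.i.d.\ Gaussian measurements were obtained in \cite{okh,flinth}. These works and \cite{dha} treat the case $\Sigma_1=\dots=\Sigma_L=I$. There, \eqref{eq.hall} reduces to one inequality and the factor in \eqref{eq.intro} does not depend on $i$.

The closest predecessor of Theorem \ref{thm.exact} is the demixing theory of McCoy and Tropp \cite{mt}, which extends \cite{almt}. They take $A_i=MQ_i$, with one matrix $M$ and independent random rotations $Q_i$, and study a program that is told the values of the regularizers at the true signal. We borrow their idea of applying the kinematic formula to one cone at a time. In their model all the $A_i$ have the same range, so again a single inequality appears. Here the ranges form an arbitrary arrangement of subspaces.

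Conditions indexed by sets of sources, as in Slepian--Wolf coding, are known in distributed compressed sensing \cite{baron,duarte}. Their exact forms concern combinatorial decoders. For convex decoders with structured acquisition, \cite{boyer,chun} give sufficient conditions that hold up to constants and logarithmic factors.

Two further tools are not new. Gordon's inequality \cite{gordon} is applied to sums of Gaussian bilinear forms in \cite{akh}, and our Lemma \ref{lem.gordon} is a variant of that comparison which avoids a factor $2^L$. Lemma \ref{lem.scale} is a regularized version of the scaling results of Sinkhorn \cite{sinkhorn}, Barthe \cite{barthe}, and Gurvits and Samorodnitsky \cite{gs}. The point of our argument is that this scaling splits Gordon's auxiliary problem into $L$ separate ones.

\subsection{Sensors with Limited Coverage}\label{sec.app}
Suppose that the subsets are regions of a scene and that sensor $j$ sees region $i$ with gain $\sigma_{ji}\ge0$. A simple model is $\Sigma_i=\mathrm{diag}(\sigma_{1i}^2,\dots,\sigma_{mi}^2)$. Our condition then says that at least $\sum_{i\in\mc T}\Delta_i$ sensors must see some region of $\mc T$. This is Hall's condition for assigning $\Delta_i$ sensors to each region $i$. So one convex program performs as if every sensor could be dedicated to one of the regions it sees, with no interference from the others. Non-diagonal covariances $\Sigma_i=M_iM_i^T$ arise when each region is compressed locally by a Gaussian matrix and the results are added after passing through linear channels $M_i$.

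Section \ref{sec.pre} collects the known results that we use, and Section \ref{sec.model} describes the model. Section \ref{sec.meas} locates the transition. The weights are derived in Section \ref{sec.weights}, and their robustness is examined in Section \ref{sec.robust}. Sections \ref{sec.ex} and \ref{sec.con} contain examples and concluding remarks. Proofs are in the Appendix.

\textit{Notation.} We write $[L]=\{1,\dots,L\}$, and $a(\mc T)=\sum_{i\in\mc T}a_i$ for $a\in\R^L$. The Euclidean and spectral norms are $\|\cdot\|$, and $\Pi_{\mc K}$ is the projection onto a closed convex set $\mc K$. Block $b$ of a vector $h$ is $h_{[b]}$. The letters $g,\xi$ denote standard Gaussian vectors, $G$ a standard Gaussian matrix, and $\chi_k$ the norm of a standard Gaussian vector in $\R^k$.

\section{Preliminaries}\label{sec.pre}
\subsection{Intrinsic Volumes and Statistical Dimension}
The intrinsic volumes of a closed convex cone $\mc K\subseteq\R^d$ form a probability distribution on $\{0,\dots,d\}$. Let $V_{\mc K}$ have this distribution. For a subspace, $V_{\mc K}=\dim\mc K$. We use the following facts; see \cite[Section 6.5]{sw} and \cite{steiner}.
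\begin{itemize}
\item[(F1)] \emph{Steiner formula.} $\|\Pi_{\mc K}g\|^2$ is distributed as a chi-squared variable with $V_{\mc K}$ degrees of freedom. Its mean is the statistical dimension $\delta(\mc K)$.
\item[(F2)] \emph{Gauss--Bonnet formula.} The number $\Xi(\mc K):=\E(-1)^{V_{\mc K}}$ equals $(-1)^{\dim\mc K}$ if $\mc K$ is a subspace, and is zero otherwise.
\item[(F3)] \emph{Kinematic formula.} For a Haar orthogonal matrix $Q$, the law of $V_{\mc K'\cap Q\mc K}$, averaged over $Q$, is that of $(V_{\mc K'}+V_{\mc K}-d)_+$ with independent summands.
\item[(F4)] \emph{Continuity.} If closed convex cones $\mc K^{(l)}$ increase to a dense subset of $\mc K$, then $V_{\mc K^{(l)}}\to V_{\mc K}$ in law.
\end{itemize}

\subsection{Gaussian Inequalities}
Let $f\ge0$ be $1$-Lipschitz. Each of the events $f(g)>\E f(g)+u$ and $f(g)<\E f(g)-u$ has probability at most $e^{-u^2/2}$. The variance of $f(g)$ is at most one, so
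\begin{equation}\label{eq.var}
\sqrt{\E f(g)^2}-1\le\E f(g)\le\sqrt{\E f(g)^2}.
\end{equation}
Let $X_{ab},Y_{ab}$ be finite centered Gaussian arrays with $\E X_{ab}X_{a'b'}\ge\E Y_{ab}Y_{a'b'}$, and with equality whenever $a=a'$. Gordon's inequality \cite{gordon} states that, for all constants $\psi_{ab}$,
\[
\PP\{\min_a\max_b\,(X_{ab}+\psi_{ab})\ge0\}\ \ge\ \PP\{\min_a\max_b\,(Y_{ab}+\psi_{ab})\ge0\}.
\]

\subsection{Rado's Theorem}
Choose one vector from each of $N$ finite non-empty sets $\mc X_1,\dots,\mc X_N\subset\R^m$. The largest possible rank of the chosen vectors is \cite{rado}, \cite[Section 11.2]{oxley}
\begin{equation}\label{eq.rado}
\min_{\mc J\subseteq[N]}\Big(\rank\bigcup_{l\in\mc J}\mc X_l+N-|\mc J|\Big).
\end{equation}

\section{Model and Methodology}\label{sec.model}
The signal $x$ is fixed and has block support $\mc B$. The subset $\mc P_i$ has $q_i$ blocks and $n_i=kq_i$ coordinates, and $s_i=\alpha_iq_i$ of its blocks are non-zero. We assume $s_i\ge1$, since a subset that is known to vanish can be deleted. Let $\bar x$ be obtained by normalizing the non-zero blocks of $x$. The subdifferential $\mc S_i$ of $\|\cdot\|_{1,2}$ at $x_i$ consists of the vectors that agree with $\bar x_i$ on $\mc B$ and have blocks of norm at most one elsewhere. Its support function is the directional derivative
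\begin{equation}
\phi_i(h)=\langle\bar x_i,h\rangle+\sum_{b\in\mc P_i\setminus\mc B}\|h_{[b]}\|\ \le\ \|x_i+h\|_{1,2}-\|x_i\|_{1,2}.
\end{equation}
The closed descent cone is $\mc C_i=\{\phi_i\le0\}$, and its polar is $\bigcup_{t\ge0}t\mc S_i$. Put $\delta_i=\delta(\mc C_i)$ and, as in \cite{dha},
\begin{equation}\label{eq.J}
J_i(t):=\E\dist^2(g,t\mc S_i)=q_i\big(\alpha_i(k+t^2)+(1-\alpha_i)\E(\chi_k-t)_+^2\big),\qquad \Delta_i:=\min_{t\ge0}J_i(t).
\end{equation}
The minimizer $t_i^*$ solves $\alpha_it=(1-\alpha_i)\E(\chi_k-t)_+$ and is the weight proposed in \cite{dha}. Since $\bar x_i\in\mc S_i$ is orthogonal to $\mc S_i-\bar x_i$, the bound of \cite[Proposition 1]{fm}, in the form stated in \cite[Result 2]{dhal}, gives $\inf_t\E\dist(g,t\mc S_i)\le\E\|\Pi_{\mc C_i}g\|+6$. With \eqref{eq.var}, this yields
\begin{equation}\label{eq.gap}
\sqrt{\delta_i}\le\sqrt{\Delta_i}\le\sqrt{\delta_i}+7 .
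\end{equation}

We call $A$ an \emph{invariant design} if $[A_1Q_1,\dots,A_LQ_L]$ has the same law as $A$ for all orthogonal matrices $Q_i$. Any fixed matrix becomes invariant when its $L$ parts are rotated independently at random. The rank function of the design is
\[
r(\mc T)=\rank\,[A_i]_{i\in\mc T},\qquad r(\emptyset)=0 .
\]
We take $r$ to be non-random. This loses nothing, because conditioning on $r$ preserves invariance.

A \emph{Gaussian design} has $A_i=\Sigma_i^{1/2}G_i$, with non-zero $\Sigma_i\succeq0$ and independent $G_i\in\R^{m\times n_i}$. It is invariant, and
\[
r(\mc T)\le r_\Sigma(\mc T):=\rank\sum_{i\in\mc T}\Sigma_i .
\]

We say that $\omega\in\R_+^L$ \emph{succeeds} if $x$ is the unique solution of $\mathsf P_\omega^0$. The next three sections answer the following questions.
\begin{enumerate}
\item For which designs do successful weights exist?
\item How can they be found without knowing $x$, and are they unique?
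\item What is lost when the $\alpha_i$ and $\Sigma_i$ are known only approximately?
\end{enumerate}
Throughout, $\zeta\in(0,1)$ is a tolerance and
\begin{equation}
u=\sqrt{2\log(8L/\zeta)}>2 .
\end{equation}

\section{Number of Measurements for Successful Recovery}\label{sec.meas}
For $j\in\mathbb Z_+^L$, define the deficiency
\begin{equation}
\nu(j)=\max_{\mc T\subseteq[L]}\big(j(\mc T)-r(\mc T)\big)\ge0 .
\end{equation}
Let $V=(V_1,\dots,V_L)$ have independent entries distributed as $V_{\mc C_1},\dots,V_{\mc C_L}$.

\begin{thm}\label{thm.exact}
Let $A$ be an invariant design, and let $p$ be the probability that at least one $\omega\in\R^L_+$ succeeds. Then
\begin{equation}\label{eq.upper}
p\le\PP\{V(\mc T)\le r(\mc T)\text{ for all }\mc T\}.
\end{equation}
If $k\,s(\mc T)\le r(\mc T)$ for all $\mc T$, then
\begin{equation}\label{eq.exact}
p=\E(-1)^{\nu(V)}=1-2\,\PP\{\nu(V)\text{ is odd}\}.
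\end{equation}
\end{thm}
The proof is in Appendix \ref{app.exact}. The hypothesis of \eqref{eq.exact} only says that $Ax$ would determine $x$ if the support were known. Notice that $p$ then depends on the design only through $r$. Singular values and angles between the ranges of the $A_i$ play no role.

\begin{corl}\label{cor.region}
Let $A$ be an invariant design.
\begin{enumerate}
\item[(a)] If $\sqrt{r(\mc T)}\le\sqrt{\sum_{i\in\mc T}\delta_i}-2u$ for some $\mc T$, then $p\le\zeta$.
\item[(b)] If $r(\mc T)\ge\sum_{i\in\mc T}(\sqrt{\delta_i}+2u)^2$ for all $\mc T$, then $p\ge1-\zeta$.
\end{enumerate}
\end{corl}
The proof is in Appendix \ref{app.region}.

\section{Optimal Weights}\label{sec.weights}
The weights supplied by Theorem \ref{thm.exact} depend on $x$, so a decoder cannot use them. For Gaussian designs, we now remove this dependence. The idea is to rescale and whiten the design so that subset $i$ receives a definite share $d_i$ of the $m$ measurements.

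\begin{thm}\label{thm.weights}
Let $A$ be a Gaussian design. Take $c_i>0$, $t_i\ge0$ and a positive definite matrix $\Lambda\succeq\sum_ic_i\Sigma_i$. Set
\begin{equation}\label{eq.omega}
d_i=c_i\tr(\Sigma_i\Lambda^{-1}),\qquad \omega_i=t_i\,\frac{\sqrt{d_i}+u}{\sqrt{c_i}},
\end{equation}
and suppose that $\kappa_i:=\sqrt{d_i}-\sqrt{J_i(t_i)}-7u>0$ for all $i$. Then, with probability at least $1-\zeta$, the vector $\omega$ succeeds. On the same event, for all $\eta$ and $\|e\|\le\eta$, every solution $\widehat x$ of $\mathsf P^\eta_\omega$ satisfies
\begin{equation}\label{eq.noise}
\sum_{i=1}^L\kappa_i\sqrt{d_i/c_i}\;\|\widehat x_i-x_i\|\le2\rho\eta,\qquad \rho:=\sqrt{\tr\Lambda^{-1}}+u\|\Lambda^{-1/2}\| .
\end{equation}
\end{thm}
The proof is in Appendix \ref{app.weights}. The next lemma shows that every choice of shares strictly allowed by the ranks can be realized.

\begin{lem}\label{lem.scale}
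Let $d_i>0$ satisfy $d(\mc T)<r_\Sigma(\mc T)$ for all $\mc T\ne\emptyset$. Then the equations
\begin{equation}\label{eq.scale}
c_i\tr(\Sigma_i\Lambda^{-1})=d_i\quad(i\in[L]),\qquad\Lambda=I+\sum_jc_j\Sigma_j
\end{equation}
have a unique positive solution. It is $c_i=e^{a_i}$, where $a$ minimizes the strictly convex function
\[
F(a)=\log\det\Big(I+\sum_ie^{a_i}\Sigma_i\Big)-\langle d,a\rangle .
\]
\end{lem}
The proof is in Appendix \ref{app.scale}. Combining the last three results gives the phase transition.

\begin{corl}\label{cor.sharp}
For a Gaussian design, define the load $\theta$ and the relative margin $\varepsilon$ by
\[
\theta=\max_{\mc T\ne\emptyset}\frac{\Delta(\mc T)}{r_\Sigma(\mc T)},\qquad\varepsilon=\frac{9u}{\min_i\sqrt{\Delta_i}} .
\]
\begin{enumerate}
\item[(a)] Suppose $(1+\varepsilon)\sqrt\theta\le1$. Then \eqref{eq.scale} is solvable for $d_i=(\sqrt{\Delta_i}+8u)^2$, and the weights
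\begin{equation}\label{eq.opt}
\omega_i=t_i^*\Big(1+\frac u{\sqrt{d_i}}\Big)\sqrt{\tr(\Sigma_i\Lambda^{-1})}
\end{equation}
succeed with probability at least $1-\zeta$.
\item[(b)] Suppose $(1-\varepsilon)\sqrt\theta\ge1$. Then, with probability at least $1-\zeta$, no weights succeed.
\end{enumerate}
\end{corl}
The proof is in Appendix \ref{app.sharp}. The transition at $\theta=1$ is therefore sharp whenever $\min_i\Delta_i/\log(2L)\to\infty$. This holds uniformly over the covariances, the block length and the sparsity levels.

We turn to uniqueness. It cannot hold for every design, since all positive weights are equivalent when $A$ is block diagonal. It does hold when no proper collection of subsets is a bottleneck. To state this, fix $k$, $L$, $\alpha_i\in(0,1)$, $\bar q_i>0$ and $\bar m\times\bar m$ matrices $\bar\Sigma_i\succeq0$. Define $\bar J_i$, $\bar\Delta_i$ and $t_i^*$ by \eqref{eq.J}, with $\bar q_i$ in place of $q_i$. Assume that
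\begin{equation}\label{eq.irr}
\bar\Delta([L])=r_{\bar\Sigma}([L])=\bar m,\qquad\bar\Delta(\mc T)<r_{\bar\Sigma}(\mc T)\quad\text{for }\emptyset\ne\mc T\ne[L].
\end{equation}
A \emph{sequence with load $\theta$} is a sequence of problems with $\Sigma_i=\bar\Sigma_i\otimes I_N$, $q_i/N\to\theta\bar q_i$ and $s_i/q_i\to\alpha_i$ as $N\to\infty$.

\begin{thm}\label{thm.unique}
Under \eqref{eq.irr}, the equations
\begin{equation}\label{eq.crit}
\bar d_i(c):=c_i\tr\Big(\bar\Sigma_i\big(\textstyle\sum_jc_j\bar\Sigma_j\big)^{-1}\Big)=\bar\Delta_i\qquad(i\in[L])
\end{equation}
have a positive solution $c^*$. Put $\omega_i^*=t_i^*\sqrt{\bar\Delta_i/c_i^*}$.
\begin{enumerate}
\item[(a)] Along every sequence with load $\theta\in(0,1)$, $\omega^*$ succeeds with probability tending to one.
\item[(b)] If $\omega\in\R_+^L$ is not a multiple of $\omega^*$, there is $\theta\in(0,1)$ such that, along every sequence with load $\theta$, $\omega$ succeeds with probability tending to zero.
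\end{enumerate}
\end{thm}
The proof is in Appendix \ref{app.unique}.

\begin{rem}[Prior work]
If all $\Sigma_i$ are equal, then $\omega^*$ is proportional to $t^*$, and we recover the weights of \cite{dha}. In that case the weight of a subset depends only on its own $\alpha_i$. For other designs, \eqref{eq.crit} couples it to the sizes and sparsity levels of the other subsets.
\end{rem}

\section{Robustness Analysis}\label{sec.robust}
Inaccurate values of $\alpha_i$ lead to values $\widehat t_i\ge0$ in place of $t_i^*$. Suppose also that we only know matrices $\widehat\Sigma_i$ with $e^{-\epsilon}\Sigma_i\preceq\widehat\Sigma_i\preceq e^\epsilon\Sigma_i$.

\begin{prop}\label{prop.robust}
Let $c$ solve \eqref{eq.scale} for the matrices $\widehat\Sigma_i$ and shares $\widehat d_i$. If
\[
e^{-\epsilon}\sqrt{\widehat d_i}>e^{\epsilon}\sqrt{\Delta_i+q_i(\widehat t_i-t_i^*)^2}+7u\qquad(i\in[L]),
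\]
then the weights $\omega_i=\widehat t_i\big(\sqrt{\widehat d_i}+u\big)/\sqrt{c_i}$ succeed for the true design with probability at least $1-\zeta$.
\end{prop}
The proof is in Appendix \ref{app.robust}. Errors in $t_i^*$ thus have a second-order cost. Errors in the covariances cost at most a factor $e^{4\epsilon}$ in the load, however ill-conditioned the design is.

\section{Examples}\label{sec.ex}
Both examples have two subsets with equal sizes and equal sparsity levels, to which \cite{dha} assigns equal weights.

In the first, let $\bar m=2l+1$ with $l\ge1$, and take
\[
\bar\Sigma_1=\frac{I_{2l+1}}{2l+1},\qquad\bar\Sigma_2=\frac{\mathrm{diag}(0_l,I_{l+1})}{l+1},\qquad\bar\Delta_1=\bar\Delta_2=l+\tfrac12 .
\]
Every sensor sees $\mc P_1$, and slightly more than half of the sensors see $\mc P_2$. All columns have the same expected squared norm. Condition \eqref{eq.irr} holds, and $c^*=(1,l+1)$ solves \eqref{eq.crit}. By Theorem \ref{thm.unique}, this design is as efficient as complete mixing if and only if
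\[
\omega_1/\omega_2=\sqrt{l+1}.
\]

The second example shows that ignoring the design can be arbitrarily expensive. Let $\Delta_1=\Delta_2=\Delta$ be large, and let
\[
A=\begin{bmatrix}G_{11}&0\\ \gamma G_{21}&G_{22}\end{bmatrix}
\]
have $\lfloor\Delta/2\rfloor$ upper rows and $m_2\le n_2$ lower rows. By Corollary \ref{cor.sharp}, $m_2=(3/2+o(1))\Delta$ suffices for every $\gamma>0$. On the other hand, with high probability $G_{11}$ has a null vector $h_1$ with $\phi_1(h_1)<0$, by Appendices \ref{app.exact} and \ref{app.region} with $L=1$. Then $(h_1,-\gamma G_{22}^\dagger G_{21}h_1)$ is a null vector of $A$. It strictly decreases the objective for small $\gamma$, provided that $\omega_2/\omega_1$ stays bounded as $\gamma\to0$. Hence equal weights fail even for $m_2=n_2$, with or without compensation for the expected column norms. The ratio $n_2/\Delta$ tends to infinity as $\alpha_1=\alpha_2\to0$.

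\section{Conclusion}\label{sec.con}
The equal cost of mixed and separate measurements found in \cite{dha} is a special case of the Hall--Rado condition \eqref{eq.hall}. For all invariant designs, this condition decides whether successful weights exist, and the probability that they do has an exact expression. For Gaussian designs, matrix scaling produces weights that reach the transition, and under \eqref{eq.irr} these are the only such weights. We have not constructed signal-independent weights for non-Gaussian designs. Nor do the results cover the multiple-snapshot model simulated in \cite{dha}, which is not an invariant design.

\appendix
\subsection{Proof of Theorem \ref{thm.exact}}\label{app.exact}
In the next two lemmas, $A$ is a fixed matrix with rank function $r$.

\begin{lem}\label{lem.sub}
Let $\mc W_i\subseteq\R^{n_i}$ be independent, uniformly distributed subspaces of dimensions $j_i$. Then $\dim(\nul A\cap\prod_i\mc W_i)=\nu(j)$ almost surely.
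\end{lem}
\begin{proof}
Generate $\mc W_i$ by $j_i$ independent Gaussian vectors. The dimension in question is $j([L])$ minus the rank of the images of all these vectors under the respective $A_i$. That rank is at most
\[
r_0:=\min_{\mc T}\big(r(\mc T)+j([L]\setminus\mc T)\big)=j([L])-\nu(j).
\]
Apply \eqref{eq.rado} to the family containing $j_i$ copies of the set of columns of $A_i$, for each $i$. Every term of that minimum is at least $r_0$. So rank $r_0$ is attained when the Gaussian vectors are replaced by suitable coordinate vectors. Some minor of order $r_0$ is therefore a non-zero polynomial in the Gaussian vectors, and it is almost surely non-zero.
\end{proof}

\begin{lem}\label{lem.crofton}
Let $\mc K_i\subseteq\R^{n_i}$ be closed convex cones, none of them a subspace, and let $Q_i$ be independent Haar orthogonal matrices. Put $\mc N=\nul A\cap\prod_iQ_i\mc K_i$, and let $U$ have independent entries distributed as $V_{\mc K_i}$. Then
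\[
\PP\{\mc N=\{0\}\}=\E(-1)^{\nu(U)}\le\PP\{\nu(U)=0\}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: $\E\,\Xi(\mc N)=\E(-1)^{\nu(U)}$.} Let $\pi$ be the projection of $\R^n$ onto the $i$th factor. Let $\mc D\subseteq\R^n$ and $\mc K\subseteq\R^{n_i}$ be closed convex cones. Put $\mc F=\mc D\cap\nul\pi$ and $\mc M=\mc D\cap\pi^{-1}\mc K$, so that $\mc M\cap\nul\pi=\mc F$ and $\pi\mc M=\pi\mc D\cap\mc K$.

If $\mc F$ is not a subspace, neither is $\mc M$, and $\Xi(\mc M)=0$ for every $\mc K$. Suppose that $\mc F$ is a subspace. Then $\pi\mc D$ is closed \cite[Theorem 9.1]{rock}, and $\mc M$ is a subspace if and only if $\pi\mc M$ is. For the non-trivial direction, take $h\in\mc M$ and $h'\in\mc M$ with $\pi h'=-\pi h$. Then $h+h'\in\mc F$, so $-h=h'-(h+h')\in\mc M$. For subspaces, $\dim\mc M=\dim\mc F+\dim\pi\mc M$. Hence (F2) gives
\[
\Xi(\mc M)=(-1)^{\dim\mc F}\,\Xi(\pi\mc D\cap\mc K).
\]
In both cases, (F3) shows that $\E\,\Xi(\mc D\cap\pi^{-1}Q_i\mc K_i)$ is unchanged when $Q_i\mc K_i$ is replaced by a uniform subspace of random dimension $U_i$. Make this replacement for $i=1,\dots,L$ in turn. At each stage, condition on the other factors and let $\mc D$ be the part of $\nul A$ that satisfies their constraints. Lemma \ref{lem.sub} finishes the step.

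\emph{Step 2: almost surely, $\mc N$ is not a non-zero subspace.} Let $\mc L_i=\mc K_i\cap-\mc K_i$ have dimension $j_i$. Then $\mc N\cap-\mc N=\nul A\cap\prod_iQ_i\mc L_i$ has dimension $\nu(j)$ almost surely. If $\nu(j)=0$, we are done. Otherwise, take an index $i$ in a set attaining $\nu(j)$, and a vector $w\in\mc K_i\setminus\mc L_i$. Increasing $j_i$ by one increases $\nu$. By Lemma \ref{lem.sub}, replacing $\mc L_i$ by $\mc L_i+\R w$ almost surely creates a null vector of $A$ in which $Q_iw$ has a non-zero coefficient. Choose its sign to make that coefficient positive. This vector lies in $\mc N$ but not in $-\mc N$.

By Step 2 and (F2), $\Xi(\mc N)$ is almost surely the indicator of the event $\mc N=\{0\}$. This proves the equality.

\emph{Step 3: the inequality.} Append a generic row to $A$. For $\mc T\ne\emptyset$ the rank becomes $\min\{r(\mc T)+1,\sum_{i\in\mc T}n_i\}$. Since $U_i\le n_i$, the deficiency of $U$ becomes $(\nu(U)-1)_+$. The probability of a trivial intersection cannot decrease, so
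\[
2\,\E(-1)^{\nu(U)}\le\E\big[(-1)^{\nu(U)}+(-1)^{(\nu(U)-1)_+}\big]=2\,\PP\{\nu(U)=0\}.\qedhere
\]
\end{proof}

Now let $A$ be an invariant design. Multiplying its parts by independent Haar matrices does not change its law. Hence both lemmas apply to the random $A$ with fixed subspaces and cones.

\emph{Upper bound.} Let $\mc K_i^{(l)}$ be the convex cone generated by the first $l$ terms of a dense sequence in $\{\phi_i<0\}$. These cones are closed and increase to a dense subset of $\mc C_i$. Their non-zero elements have $\phi_i<0$. Since $\phi_i(h)+\phi_i(-h)\ge0$, they are not subspaces. Suppose that $h\neq0$ lies in $\nul A\cap\prod_i\mc K_i^{(l)}$. For small $\epsilon>0$ we have $\|x_i+\epsilon h_i\|_{1,2}\le\|x_i\|_{1,2}$ for all $i$, so no weights succeed. Lemma \ref{lem.crofton} and (F4) give $p\le\E(-1)^{\nu(V)}\le\PP\{\nu(V)=0\}$, which proves \eqref{eq.upper}.

\emph{Lower bound.} Suppose that $\nul A\cap\prod_i\mc C_i=\{0\}$. By Lemma \ref{lem.crofton}, this has probability $\E(-1)^{\nu(V)}$. By polarity, the convex set $\mathrm{range}(A^T)+\prod_i\mc C_i^\circ$ is dense in $\R^n$, hence equal to $\R^n$. Decomposing $-\bar x$ gives $A^T\lambda=\bar x+z$, with $z_i\in t_i\mc S_i$ and $t_i\ge0$. Set $\omega_i=1+t_i$. For $h\in\nul A$,
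\[
\sum_i\omega_i\phi_i(h_i)\ \ge\ \langle\bar x+z,h\rangle+\sum_{b\notin\mc B}\|h_{[b]}\|=\sum_{b\notin\mc B}\|h_{[b]}\| .
\]
Under the hypothesis of \eqref{eq.exact}, Lemma \ref{lem.sub} with $j_i=ks_i$ shows that almost surely no non-zero null vector is supported on $\mc B$. The right side is then positive for $h\ne0$, so $\omega$ succeeds.\qed

\subsection{Proof of Corollary \ref{cor.region}}\label{app.region}
The median of a chi-squared variable with $j$ degrees of freedom lies in $[j-1,j]$.

(a) Let $\mc K=\prod_{i\in\mc T}\mc C_i$. By (F1) and independence, $\|\Pi_{\mc K}g\|^2$ is chi-squared with $V(\mc T)$ degrees of freedom. By \eqref{eq.var}, $\E\|\Pi_{\mc K}g\|\ge\sqrt{r(\mc T)}+2u-1$. Thus
\[
p\le\PP\{V(\mc T)\le r(\mc T)\}\le2\,\PP\{\|\Pi_{\mc K}g\|^2\le r(\mc T)\}\le2e^{-u^2/2}\le\zeta .
\]

(b) Put $b_i=(\sqrt{\delta_i}+2u)^2$. The cone $\mc C_i$ contains a subspace of dimension $ks_i-1$, so $b_i\ge\delta_i+1\ge ks_i$ and \eqref{eq.exact} applies. Since $b_i-1\ge(\sqrt{\delta_i}+u)^2$,
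\[
\PP\{V_i>b_i\}\le2\,\PP\{\|\Pi_{\mc C_i}g\|^2>b_i-1\}\le2e^{-u^2/2}.
\]
If $V_i\le b_i$ for all $i$, then $\nu(V)=0$. Hence $p\ge1-4Le^{-u^2/2}\ge1-\zeta$.\qed

\subsection{Proof of Theorem \ref{thm.weights}}\label{app.weights}
Put $E_i=c_i\Lambda^{-1/2}\Sigma_i\Lambda^{-1/2}$. Then $\tr E_i=d_i$ and $E_0:=I-\sum_{i=1}^LE_i\succeq0$. The matrices $\sqrt{c_i}\Lambda^{-1/2}A_i$ have the same joint law as $E_i^{1/2}G_i$, and we identify them. For $\lambda\in\R^m$, write $v_i=E_i^{1/2}\lambda$. With independent $g_i\in\R^{n_i}$ and $\xi_i\in\R^m$, define
\begin{align*}
X(h,\lambda)&=\sum_{i=1}^L\langle v_i,G_ih_i\rangle=\Big\langle\Lambda^{-1/2}\lambda,\sum_{i=1}^L\sqrt{c_i}A_ih_i\Big\rangle,\\
Y(h,\lambda)&=\sum_{i=1}^L\big(\|v_i\|\langle g_i,h_i\rangle+\|h_i\|\langle\xi_i,v_i\rangle-u\|v_i\|\|h_i\|\big).
\end{align*}

\begin{lem}\label{lem.gordon}
Let $h$ and $\lambda$ range over compact sets, and let $\psi(h)$ be continuous. Then
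\[
\PP\{\min_h\max_\lambda\,(X+\psi)\ge0\}\ge\PP\{\min_h\max_\lambda\,(Y+\psi)\ge0\}-Le^{-u^2/2}.
\]
The same holds with $\min_\lambda\max_h$ on both sides.
\end{lem}
\begin{proof}
Let $\gamma_i$ be independent standard Gaussian variables. The covariance of $X+\sum_i\gamma_i\|v_i\|\|h_i\|$ minus that of $Y$, at the points $(h,\lambda)$ and $(h',\lambda')$, is
\[
\sum_i\big(\|h_i\|\|h_i'\|-\langle h_i,h_i'\rangle\big)\big(\|v_i\|\|v_i'\|-\langle v_i,v_i'\rangle\big).
\]
This is non-negative and vanishes if $h=h'$ or $\lambda=\lambda'$. So Gordon's inequality compares $X+\sum_i(\gamma_i-u)\|v_i\|\|h_i\|+\psi$ with $Y+\psi$, in either order of the variables. To pass to compact sets, apply it on finite nets with threshold $-\epsilon$, refine the nets using uniform continuity, and let $\epsilon\downarrow0$. Finally, all $\gamma_i\le u$ except with probability at most $Le^{-u^2/2}$.
\end{proof}

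Put $\beta_i=\sqrt{d_i}+u$. Let $h$ range over the unit sphere and $\lambda$ over $\{\|\Lambda^{-1/2}\lambda\|\le\rho\}$, and take
\[
\psi(h)=\sum_i\beta_i\big(t_i\phi_i(h_i)-\kappa_i\|h_i\|\big).
\]
We bound $Y+\psi$ from below with a single $\lambda$ that serves for every $h$. With one more independent vector $\xi_0$, choose
\[
\lambda=\sum_{i=0}^LE_i^{1/2}\xi_i,\qquad\tau_i:=\|v_i\|.
\]
This $\lambda$ is standard Gaussian. Each of the following $4L+1$ bounds fails with probability at most $e^{-u^2/2}$.
\begin{enumerate}
\item $\|\Lambda^{-1/2}\lambda\|\le\rho$. This is Gaussian concentration.
\item $\tau_i\le\beta_i$, and $\tau_i\ge\beta_i-2u-1$. Indeed, $\tau_i$ is $1$-Lipschitz in $\lambda$ and $\E\tau_i^2=d_i$, so \eqref{eq.var} applies.
\item $\langle\xi_i,v_i\rangle\ge\tau_i^2-u\tau_i$. Indeed, $\E\,\xi_i\lambda^T=E_i^{1/2}$, so $\xi_i-v_i$ is independent of $\lambda$ and has covariance $I-E_i\preceq I$.
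\item If $\tau_i\le\beta_i$, then $\dist(-\tau_ig_i,\beta_it_i\mc S_i)\le\beta_i(\sqrt{J_i(t_i)}+u)$. To see this, condition on $\lambda$. The distance is $\beta_i$-Lipschitz in $g_i$. Its second moment is an even convex function of $\tau_i$, so it is at most its value $\beta_i^2J_i(t_i)$ at $\tau_i=\beta_i$.
\end{enumerate}
Assume that all these bounds hold. Since $\phi_i$ is the support function of $\mc S_i$,
\[
\tau_i\langle g_i,h_i\rangle+\beta_it_i\phi_i(h_i)\ge-\|h_i\|\dist(-\tau_ig_i,\beta_it_i\mc S_i).
\]
Hence the $i$th term of $Y+\psi$ is at least $\|h_i\|$ times
\[
\tau_i^2-2u\tau_i-\beta_i\big(\sqrt{J_i(t_i)}+u+\kappa_i\big)\ \ge\ \beta_i\big(\beta_i-7u-2-\sqrt{J_i(t_i)}-\kappa_i\big)=\beta_i(u-2)\ \ge\ 0 .
\]
Here we used $\tau_i^2\ge2\beta_i\tau_i-\beta_i^2\ge\beta_i(\beta_i-4u-2)$. By Lemma \ref{lem.gordon} and homogeneity, with probability at least $1-(5L+1)e^{-u^2/2}\ge1-\zeta$,
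\begin{equation}\label{eq.key}
\rho\,\Big\|\sum_i\sqrt{c_i}A_ih_i\Big\|+\sum_i\beta_it_i\phi_i(h_i)\ \ge\ \sum_i\beta_i\kappa_i\|h_i\|\qquad\text{for all }h .
\end{equation}
Let $\widehat x$ be any feasible point whose objective is at most that of $x$, and put $h_i=(\widehat x_i-x_i)/\sqrt{c_i}$. The first term of \eqref{eq.key} is at most $2\rho\eta$. The second equals $\sum_i\omega_i\phi_i(\widehat x_i-x_i)\le0$. This proves \eqref{eq.noise}, and for $\eta=0$ it forces $\widehat x=x$.\qed

\subsection{Proof of Lemma \ref{lem.scale}}\label{app.scale}
The equations \eqref{eq.scale} say that $\nabla F(a)=0$. Let $M=[\Sigma_1^{1/2},\dots,\Sigma_L^{1/2}]$. For a set $\mc I$ of columns of $M$, let $j_i(\mc I)$ count those taken from $\Sigma_i^{1/2}$. The Cauchy--Binet formula gives
\[
\det\Big(I+\sum_ie^{a_i}\Sigma_i\Big)=\sum_{\mc I}\det(M_{\mc I}^TM_{\mc I})\,e^{\langle j(\mc I),a\rangle}.
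\]
The exponents $j(\mc I)$ with positive coefficients include zero and all coordinate vectors. So $F$ is strictly convex.

Given $a$, run through the indices with $a_i>0$ in decreasing order of $a_i$. At each index, extend $\mc I$ to a basis of the span of the columns seen so far. There is $\epsilon>0$ with $r_\Sigma(\mc T)\ge(1+\epsilon)d(\mc T)$ for all $\mc T$, so
\[
\langle j(\mc I),a\rangle=\int_0^\infty r_\Sigma(\{i:a_i>v\})\,dv\ge(1+\epsilon)\sum_id_i(a_i)_+ .
\]
Keeping only this term gives $F(a)\ge\sum_id_i\big(\epsilon(a_i)_++(-a_i)_+\big)-C$, with $C$ independent of $a$. Thus $F$ attains its minimum, which is its only critical point.\qed

\subsection{Proof of Corollary \ref{cor.sharp}}\label{app.sharp}
(a) We have $d_i<(1+\varepsilon)^2\Delta_i$, so $d(\mc T)<r_\Sigma(\mc T)$ for $\mc T\ne\emptyset$. Apply Lemma \ref{lem.scale}, and then Theorem \ref{thm.weights} with $t_i=t_i^*$, for which $\kappa_i=u$.

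(b) Here $\varepsilon<1$. Let $\mc T$ attain $\theta$. By \eqref{eq.gap} and $7+2u\le9u$,
\[
\sqrt{\textstyle\sum_{i\in\mc T}\delta_i}-2u\ge(1-\varepsilon)\sqrt{\Delta(\mc T)}\ge\sqrt{r_\Sigma(\mc T)}\ge\sqrt{r(\mc T)} .
\]
Apply Corollary \ref{cor.region}(a).\qed

\subsection{Proof of Theorem \ref{thm.unique}}\label{app.unique}
\emph{Existence of $c^*$.} The function $F_0(a)=\log\det(\sum_ie^{a_i}\bar\Sigma_i)-\langle\bar\Delta,a\rangle$ is unchanged when a constant is added to all $a_i$. We may therefore assume $\min_ia_i=0$. The sets $\{i:a_i>v\}$ with $v>0$ are then proper. Repeat the argument of Appendix \ref{app.scale}, now summing over bases of $\R^{\bar m}$ and completing $\mc I$ to such a basis. By \eqref{eq.irr}, it gives $F_0(a)\ge\epsilon\langle\bar\Delta,a\rangle-C$ for some $\epsilon>0$. So $F_0$ has a minimizer, which yields a solution $c^*$ of \eqref{eq.crit}.

\emph{Part (a).} Apply Theorem \ref{thm.weights} with $c=c^*$, $\Lambda=\sum_ic_i^*\Sigma_i$ and $\zeta=1/N$, so that $d_i=N\bar\Delta_i$. Choose $t_i=t_i^*\sqrt{d_i}/(\sqrt{d_i}+u)$. The weights \eqref{eq.omega} are then $\sqrt N\omega^*$. Since $J_i(t_i)/N\to\theta\bar\Delta_i$, all $\kappa_i$ are positive for large $N$.

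\emph{Part (b), Step 1: the shares can be moved.} Put $\bar\Lambda=\sum_ic_i^*\bar\Sigma_i$ and $\bar E_i=c_i^*\bar\Lambda^{-1/2}\bar\Sigma_i\bar\Lambda^{-1/2}$. The Jacobian of $\bar d$ with respect to $\log c$ at $c^*$ is
\[
H=\mathrm{diag}(\tr\bar E_i)-\big[\tr(\bar E_i\bar E_j)\big]_{ij}.
\]
Since $\sum_j\bar E_j=I$, this is the Laplacian of the graph on $[L]$ with edge weights $\tr(\bar E_i\bar E_j)\ge0$. Suppose that no edge leaves a non-empty proper set $\mc T$. Then $P=\sum_{i\in\mc T}\bar E_i$ satisfies $0\preceq P\preceq I$ and $\tr P(I-P)=0$, so it is a projection. This gives $\bar\Delta(\mc T)=\tr P=\rank P=r_{\bar\Sigma}(\mc T)$, contrary to \eqref{eq.irr}. The graph is therefore connected, and the range of $H$ consists of all vectors with zero sum.

\emph{Step 2: choice of parameters.} The ratios $\omega_i/\omega_i^*$ are not all equal. So there is $\mu\in\R^L$ with $\sum_i\mu_i=0$ and $\sum_i(\omega_i/\omega_i^*)(\mu_i-1)>0$. Choose $a$ with $Ha=-\mu$. Recall that $t_i^*>0$, $\bar J_i'(t_i^*)=0$ and $\bar J_i''>0$. For small $\epsilon>0$, put
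\[
c_i=c_i^*e^{\epsilon a_i},\qquad t_i=t_i^*+\frac{\epsilon(\mu_i-1)}{t_i^*\bar J_i''(t_i^*)},\qquad
\ell_i=\frac{\bar J_i(t_i)-t_i\bar J_i'(t_i)/2}{\sqrt{\bar J_i(t_i)}} .
\]
Up to terms $o(\epsilon)$, we have
\[
\bar J_i(t_i)=\bar\Delta_i,\quad t_i\bar J_i'(t_i)=\epsilon(\mu_i-1),\quad\ell_i^2=\bar\Delta_i-\epsilon(\mu_i-1),\quad\bar d_i(c)=\bar\Delta_i-\epsilon\mu_i .
\]
Likewise,
\[
\Gamma:=\sum_i\omega_i\sqrt{c_i}\,\frac{\bar J_i'(t_i)}{\sqrt{\bar J_i(t_i)}}=\epsilon\sum_i\frac{\omega_i}{\omega_i^*}(\mu_i-1)+o(\epsilon).
\]
We can thus fix $\epsilon$, and then $\theta\in(0,1)$, such that
\begin{equation}\label{eq.choice}
\Gamma>0,\qquad\sqrt\theta\,\ell_i>\sqrt{\bar d_i(c)}\quad(i\in[L]).
\end{equation}

\emph{Step 3: there is no dual certificate.} Use the notation of Appendix \ref{app.weights} with this $c$, with $\Lambda=\sum_ic_i\Sigma_i$ and with $\zeta=1/N$. Let each $h_i$ range over the unit sphere of $\R^{n_i}$, let $\lambda$ range over a ball of radius $R$, and take
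\[
\psi(h)=-1-\sum_i\omega_i\sqrt{c_i}\,\phi_i(h_i).
\]
In $Y$, choose $h_i=w_i/\|w_i\|$, where $w_i=g_i-\Pi_{t_i\mc S_i}g_i$. The projection acts block by block. Direct calculation gives
\[
\E\|w_i\|^2=J_i(t_i),\qquad\E\phi_i(w_i)=-J_i'(t_i)/2,\qquad\langle g_i,w_i\rangle=\|w_i\|^2+t_i\phi_i(w_i).
\]
The vector $\xi=\sum_{i=1}^LE_i^{1/2}\xi_i$ is standard Gaussian. By the law of large numbers, in probability,
\begin{equation}\label{eq.lln}
\frac{\langle g_i,h_i\rangle}{\sqrt N}\to\sqrt\theta\,\ell_i,\qquad\frac{\psi(h)}{\sqrt N}\to\frac{\sqrt\theta\,\Gamma}2,\qquad\frac{\|E_i^{1/2}\xi\|}{\sqrt N}\to\sqrt{\bar d_i(c)} .
\end{equation}
Since $\sum_{i=1}^LE_i=I$, we have $\sum_i\langle\xi_i,v_i\rangle=\langle\xi,\lambda\rangle=\sum_i\langle E_i^{1/2}\xi,v_i\rangle$. Therefore, for every $\lambda$,
\[
Y(h,\lambda)\ge\sum_i\|v_i\|\big(\langle g_i,h_i\rangle-\|E_i^{1/2}\xi\|-u\big).
\]
By \eqref{eq.choice}, \eqref{eq.lln} and $u=o(\sqrt N)$, we get $\min_\lambda\max_h(Y+\psi)\ge0$ with probability $1-o(1)$, uniformly in $R$. Lemma \ref{lem.gordon} transfers this to $X$. Letting $R\to\infty$ shows that, with probability $1-o(1)$, we have $\max_h(X+\psi)\ge0$ for all $\lambda\in\R^m$.

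If $x$ solved $\mathsf P^0_\omega$, there would be $\lambda'$ with $A_i^T\lambda'\in\omega_i\mc S_i$ for all $i$. For $\lambda=\Lambda^{1/2}\lambda'$, this gives $X+\psi\le-1$ for every $h$. Hence, with probability tending to one, $x$ is not a solution.\qed

\subsection{Proof of Proposition \ref{prop.robust}}\label{app.robust}
Use Theorem \ref{thm.weights} with $\Lambda=e^\epsilon(I+\sum_ic_i\widehat\Sigma_i)\succeq\sum_ic_i\Sigma_i$. Then $e^{-2\epsilon}\widehat d_i\le d_i\le\widehat d_i$. The given weights therefore have the form \eqref{eq.omega} with $\widehat t_i\le t_i\le e^\epsilon\widehat t_i$. By \eqref{eq.J}, $J_i(t_i)\le e^{2\epsilon}J_i(\widehat t_i)$. Since $J_i'(t_i^*)=0$ and $J_i''\le2q_i$, we also have $J_i(\widehat t_i)\le\Delta_i+q_i(\widehat t_i-t_i^*)^2$. The hypothesis now gives $\kappa_i>0$ for all $i$.\qed

\end{document}
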